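# Size Corrections Do Not Stop the Moving Target in Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The moving target theorem of D'Amour and Airoldi says that the pseudo-true parameter of a network model keeps changing with the sample size if the model has the wrong sparsity rate and yet fits the density. The usual remedy is a size correction: write the tie probabilities as $\rho_n w$, let $\rho_n$ absorb the sparsity, and interpret only the shape $w$. Their theorem does not cover this remedy.

We prove that, in the family of all infinitely exchangeable random graphs, the target moves under every size correction, including the one that uses the true sparsity rate. We assume neither sparsity misspecification nor goodness of fit. The true process can be any sparse process in which some finite set of actors can have more ties than members. We also determine when the corrected target can converge. For diverging mean degree and density $n^{-\alpha+o(1)}$, it cannot converge in cut distance to any shape in $L^{2/\alpha}$, and this exponent is sharp. For regularly varying rates with $\alpha<1$, the attainable nonrandom shapes are exactly the self-similar ones. Even these limits fail along another sequence of samples from the same population.

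## 1 Introduction

An investigator who compares networks on different sets of actors needs the fitted parameters to refer to the same quantity in each. D'Amour and Airoldi [1] formalized this requirement. They regard each network as a finite part of one infinite random graph, the superpopulation. They ask that the *effective estimand*, the maximizer of the expected log-likelihood, be the same for every part.

Their moving target theorem [1, Theorem 2] states that, for a nonempty sparse superpopulation, the effective estimand is not eventually constant along growing samples. It has two substantive hypotheses. The model must be *sparsity misspecified*: no member has the true rate of decay of the density (their condition M2). The fit must also be *responsive*: its error in the density is at most of the order of the density (M3 and M4).

This conclusion is compatible with the drift of a single scale parameter. In practice, investigators remove such drift with a size-dependent factor [2] or offset [3], and compare the remaining parameters. The corrected model can have exactly the right sparsity. We show that its target still moves when the model is the full exchangeable family.

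### 1.1 A running example: a growing collaboration network

Number the members of a community in order of arrival. Let $i<j$ collaborate independently with probability $j^{-\alpha}$, where $0<\alpha<1$. The density among the first $n$ members is of order $n^{-\alpha}$, so $\rho_n=n^{-\alpha}$ is the correct size correction.

However, the first tenth of the sample is about $10^\alpha$ times as dense as the whole, and the first hundredth is about $100^\alpha$ times as dense. A fit that detects these groups needs an ever higher peak in its shape. This feature is general: every sample from a sparse process contains the denser samples that preceded it. The work lies in showing that maximum likelihood detects them for an arbitrary true process, and that their effect accumulates however slowly the density decays.

### 1.2 Related work

The superpopulation framework of [1] builds on Shalizi and Rinaldo [4]. Corollary 1 of [1] states a version of the moving target theorem with nuisance parameters, but retains M2–M4.

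Size corrections are used by Bickel and Chen [2], Krivitsky, Handcock and Morris [3], and Wolfe and Olhede [5]. The corrected models are known not to be projective [6, 7]. That fact concerns the labelled laws of the model and does not settle whether its target is stable. Indeed, Schweinberger, Krivitsky and Butts [8] argue that likelihood inference does not require projectivity. Our notion of convergence, and the connection between dense spots and integrability, come from Borgs, Chayes, Cohn and Zhao [9].

Lauritzen, Rinaldo and Sadeghi [10] show that maximum likelihood over *finitely* exchangeable laws reproduces subgraph densities. That family is saturated on isomorphism classes. The infinitely exchangeable family is not, and needs a different argument.

We borrow several tools. The optimality condition for mixtures is classical [11]. The case $r=0$ of inequality (11) below is the generating-function form of entropic independence [12]. Conditioning on some variables to decorrelate the others is the pinning argument of [13, 14]. For independent samples, cut functionals were compared with their population values in [15]. The Poisson construction in Section 5 follows [6, 7, 16, 17], and the classification there is analogous to Lamperti's theorem on scaling limits [18].

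### 1.3 Contributions

Section 2 defines stability after a size correction. Section 3 gives finite-sample inequalities, valid for every true law, showing that the effective estimand reproduces dense subsamples. Section 4 proves the main result. For the exchangeable family, it dispenses with M2–M4 and strengthens the conclusion from movement of the parameter to movement under every rescaling. Section 5 classifies the shapes to which a corrected target can converge.

### 1.4 Technical notes

Networks are binary and undirected, without covariates. The letter $C$ denotes an absolute constant that may change between occurrences.

A *kernel* is a symmetric, nonnegative, integrable function on the square of a standard Borel probability space, by default $[0,1]$. A *graphon* is a kernel bounded by 1. A random kernel depends measurably on a further uniform variable $\omega$. The cut norm is
$$\|w\|_\square=\sup_{0\le f,g\le1}\Big|\int f(x)g(y)w(x,y)\Big|.$$
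The cut distance $\delta_\square$ is the infimum, over couplings of the two spaces, of the cut norm of the difference. We identify a finite graph with its step graphon.

We use two facts from [19, Section 6]. The infimum is attained, so kernels at distance zero agree almost everywhere under some coupling. On $[0,1]$, it equals the infimum over the countably many rearrangements that permute equal intervals.

For random kernels, $w_n\to w$ means that $\mathbb E\|w\|_1<\infty$ and $\mathbb E\,\delta_\square(w_n,w)\to0$ under some coupling.

## 2 Superpopulation Inference with Size Corrections

### 2.1 The effective estimand

Let $\mathbb P_0$ be any law for a graph on the actors $1,2,\dots$, and let $V_n=\{1,\dots,n\}$. For a finite set $V$, let $Y_V$ be the induced graph, $\epsilon_V$ its expected density, and $d_V=(|V|-1)\epsilon_V$ its expected mean degree. We shorten the subscript $V_n$ to $n$. The process is *sparse* if $\epsilon_n\to0$. This is implied by Definition 3 of [1], which requires uniformity over samples.

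A random graphon $W$ generates a graph as follows. Draw independent uniform variables $\omega,U_1,\dots,U_n$, and join $i$ and $j$ independently with probability $W_{ij}=W(\omega,U_i,U_j)$. Write $p_W$ for the law of the graph. By the Aldous–Hoover theorem [20], these are exactly the restrictions of infinitely exchangeable graph laws.

**Definition 1** (Effective estimand). An effective estimand $\bar W_V$ is a random graphon that maximizes $\mathbb E_0\log p_W(Y_V)$.

A maximizer exists because the exchangeable laws form a compact set and the objective is upper semicontinuous. It need not be unique, and our negative results hold for every choice. When $\mathbb P_0$ is a point mass, it is the maximum likelihood estimate itself.

Write $\bar p=p_{\bar W_V}$. Differentiating the objective along $(1-s)\bar p+sp_{W'}$ at $s=0$ gives
$$\mathbb E_0\big[p_{W'}(Y_V)/\bar p(Y_V)\big]\le1\quad\text{for every random graphon }W'.\tag{1}$$

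### 2.2 Stability criterion

**Criterion 1** (Stability after correction). The target is *exactly stable after correction* if there are constants $\rho_n>0$ and a random kernel $w$ such that $\rho_nw$ is an effective estimand for $V_n$ for all large $n$.

It is *asymptotically stable with shape $w$* along a sequence of samples $V$ if $\mathbb E\|w\|_1>0$ and $\bar W_V/\rho_V\to w$, for some constants $\rho_V>0$ and some choice of effective estimands.

The constants may depend on the true law. The conclusion of [1, Theorem 2] is the failure of exact stability for the single choice $\rho_n\equiv1$. Asymptotic stability also covers logistic offsets, for which the target would be $\rho_nw/(1+\rho_nw)$ with $\rho_n\to0$.

## 3 Sparsity and Dense Subsamples

### 3.1 The peak of the effective estimand

Call a family of random graphons *refinable* if it is closed under the following operation: mark actors independently with a given probability, and multiply the odds of a tie between marked actors by a given factor. The full exchangeable family is refinable. So are the family of nonrandom graphons and the family of blockmodels with arbitrarily many classes.

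**Proposition 1.** Let $\bar W_n$ maximize $\mathbb E_0\log p_W(Y_{V_n})$ over a refinable family, with a finite maximum. For $2\le k\le n$ with $d_k>0$,
$$\|\bar W_n\|_\infty\ge\frac{\epsilon_k}{e}\Big(\frac{k}{en}\Big)^{2/d_k}.\tag{2}$$
In particular, if $\sup_kd_k=\infty$, then $\|\bar W_n\|_\infty=n^{-o(1)}$.

*Proof.* Suppose $\bar W_n\le b$ almost everywhere. Let $S\subset V_n$ have $k$ members, and let $N_S(y)$ count the ties of $y$ within $S$. Form $W'$ with marking probability $k/n$ and odds factor $z\ge1$.

The marked set equals $S$ with probability $(k/n)^k(1-k/n)^{n-k}\ge(k/en)^k$. On this event, the likelihood of each dyad in $S$ is multiplied by $z^{y_{ij}}/(1+(z-1)\bar W_{ij})$. Hence
$$p_{W'}(y)\ge\bar p(y)\,(k/en)^k\,z^{N_S(y)}\,e^{-zb\binom k2}.\tag{3}$$

Take $S=V_k$ and $b=\|\bar W_n\|_\infty$, which is positive because the maximum is finite. If $b\ge\epsilon_k$, then (2) holds. Otherwise put $z=\epsilon_k/b$. Taking expected logarithms in (3) and using optimality gives
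$$\tfrac12kd_k\{\log(\epsilon_k/b)-1\}\le k\log(en/k),$$
which is (2). For the last claim, fix $k$ with $d_k$ arbitrarily large and let $n\to\infty$. ∎

### 3.2 Responsiveness to cuts

A high peak can occupy a negligible part of the latent space. To study limits and slow sparsity rates, we also need to measure the mass of the dense regions. We return to the full exchangeable family.

**Definition 2** (Excess). The excess of a kernel $w$ over a bounded kernel $t$ is
$$H(w,t)=\sup_{0\le f,g\le1}\int f(x)g(y)\{w(x,y)-t(x,y)\}.$$
For a symmetric $n\times n$ array $a$, put
$$H(a)=\frac1{n(n-1)}\max_{S,T}\sum_{i\in S,\ j\in T,\ i\ne j}a_{ij},\qquad \|a\|_\square=\max\{H(a),H(-a)\}.$$

For a constant $u\ge0$, the quantity $H(w,u)$ is nonincreasing in $u$, and is 1-Lipschitz both in $u$ and in the cut distance. Also,
$$H(\rho w,\rho u)=\rho H(w,u),\qquad \|w\|_1-u\le H(w,u)\le\int(w-u)_+.\tag{4}$$

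Fix a sample $V$ of size $n\ge4$, and write $\epsilon=\epsilon_V$ and $\bar W=\bar W_V$. Let $P$ be the joint law of $(\omega,U,Y)$ generated by $\bar W$. Let $p_0$ be the law of $Y_V$ after a uniform random relabelling. Define
$$dQ=c(Y)\,dP,\qquad c=p_0/\bar p,$$
with $0/0=0$. Under $Q$, the graph has law $p_0$ and the latent variables follow their fitted posterior. The law $Q$ is invariant under relabelling. Set
$$h_V(t)=\mathbb E_QH\big(Y_{ij}-t(U_i,U_j)\big),\qquad\bar h_V(t)=\mathbb EH(\bar W,t).$$

For constant $t$, the quantity $h_V(t)$ depends only on the true law. Enlarging a sample enlarges the choice of $S$ and $T$, so
$$n(n-1)\,h_n(t)\ \text{ is nondecreasing in }n.\tag{5}$$
The next two lemmas transfer this property to the effective estimand. Their proofs are in the appendices.

**Lemma 1.** Under $Q$, the variable $\omega$ is uniform, and the law of $(\omega,U_1,U_2)$ has Kullback–Leibler divergence at most $1/(n-1)$ from the uniform law. Moreover,
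$$\mathbb E_Q\|Y_{ij}-\bar W_{ij}\|_\square+\big|\mathbb E\|\bar W\|_1-\epsilon\big|\le C\big(\sqrt{\epsilon/n}+1/n\big).\tag{6}$$

**Lemma 2** (Cut responsiveness). Let $t$ be a bounded nonrandom kernel, $s\ge0$ a constant, and $1\le\ell\le n/2$ an integer. Put $\zeta=\sqrt{\epsilon/\ell}+1/\ell+\|t\|_\infty/\sqrt\ell$. Then
$$-C\zeta\le h_V(t)-\bar h_V(t)\le2\bar h_V(s)+C\big(\zeta+s\sqrt{\ell/n}\big).$$

Taking $s=1$ and $\ell=\lfloor\sqrt n\rfloor$ gives, for constants $0\le t\le1$,
$$|h_V(t)-\bar h_V(t)|\le Cn^{-1/4}.\tag{7}$$
A different choice gives an error that is small relative to the density.

**Corollary 1.** Suppose that $d_V\to\infty$ along a sequence of samples, and that the target is asymptotically stable with shape $w$. After multiplying $w$ by a constant, we have $\mathbb E\|w\|_1=1$ and $\bar W_V/\epsilon_V\to w$. For every $u\ge0$,
$$h_V(u\epsilon_V)/\epsilon_V\to\mathbb EH(w,u).\tag{8}$$

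*Proof.* By (6), $\mathbb E\|\bar W_V\|_1\sim\epsilon_V$. Thus $\epsilon_V/\rho_V\to\mathbb E\|w\|_1$, which gives the normalization.

In Lemma 2 take $\ell=\lceil\sqrt{n/\epsilon}\,\rceil$ and $s=K\epsilon$, with $K$ fixed. Then $\ell\epsilon\to\infty$ and $\ell/n\to0$, so $\zeta+s\sqrt{\ell/n}=o(\epsilon)$. Also $\bar h_V(u\epsilon)/\epsilon\to\mathbb EH(w,u)$ for every $u$. The remaining error is at most $2\mathbb EH(w,K)$ in the limit, and it vanishes as $K\to\infty$ by (4). ∎

## 4 Main Result: Moving Target Theorem under Size Corrections

**Theorem 1** (Moving target under every size correction). Suppose that:

(S1) The true process is sparse.

(S2) With positive probability, some finite set of actors has more ties than members.

Then:

(a) The target is not exactly stable after correction.

Suppose in addition that:

(S3) $d_n\to\infty$.

Then:

(b) If the target is asymptotically stable along $(V_n)$ with shape $w$, and $\mathbb E\int w^p<\infty$ for some $1\le p<\infty$, then
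$$\limsup_{n\to\infty}\ \epsilon_n/\epsilon_{2n}<2^{2/p}.$$
In particular, if $\epsilon_n=n^{-\alpha+o(1)}$ with $\alpha>0$, every limiting shape has $\mathbb E\int w^{2/\alpha}=\infty$.

(c) There is an increasing sequence of samples, exhausting the population and with mean degree tending to infinity, such that the target is not asymptotically stable along any subsequence, with any shape.

*Proof of (a).* Suppose that $\bar W_n=\rho_nw$ for all large $n$. Then $w\le B$ for a constant $B$, because $\rho_nw$ is a graphon. Also $\mathbb E\|w\|_1>0$, since the true graph is nonempty with positive probability. By (6),
$$\rho_n=O(\epsilon_n+1/n)\to0.\tag{9}$$

*Bounded mean degree.* Suppose $\sup d_n<\infty$, so that $b=B\rho_n=O(1/n)$. By (S2) and countability, there is a fixed set $S$ of some size $k$ with $\mathbb P_0(N_S>k)>0$. For large $n$, apply (3) with $z=1/b$, and then (1). This gives
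$$\mathbb P_0(N_S>k)\le(en/k)^ke^{\binom k2}b^{k+1}\to0,$$
a contradiction.

*Unbounded mean degree.* Now Proposition 1 gives $\rho_n=n^{-o(1)}$. We show that $\rho_n$ cannot tend to zero at all.

Let $h(u)=\mathbb EH(w,u)$. This function is continuous and nonincreasing, with $h(0)>0$ and $h(B)=0$. For $0<x<h(0)$, define
$$u(x)=\max\{u:h(u)\ge x\}\in(0,B].$$
Put $\gamma=1/20$. Starting from a large $n_1$, let $n_{j+1}=\lceil n_j^{1+\gamma}\rceil$ and $u_j=u(n_j^{-\gamma})$. The sequence $u_j$ is nondecreasing.

Write $n=n_j$, $n'=n_{j+1}$ and $t=\rho_nu_j\le1$. By (4), $\bar h_n(t)\ge\rho_nn^{-\gamma}$. Apply (7), then (5), then (7) again:
$$\bar h_{n'}(t)\ge\frac{n(n-1)}{n'(n'-1)}\big(\rho_nn^{-\gamma}-Cn^{-1/4}\big)-Cn^{-1/4}=n^{-3\gamma-o(1)}\ge n^{-4\gamma}.$$
Since $\bar h_{n'}(t)=\rho_{n'}h(t/\rho_{n'})$ and $\rho_{n'}\le1$, it follows that $t/\rho_{n'}\le u(n^{-4\gamma})$.

Choose an integer $q$ with $(1+\gamma)^q\ge4$. Then $n_{j+q}\ge n_j^4$, so $u(n_j^{-4\gamma})\le u_{j+q}$. We have shown that
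$$\rho_{n_{j+1}}/\rho_{n_j}\ge u_j/u_{j+q}.$$
The product of these bounds telescopes. For every $J\ge q$,
$$\frac{\rho_{n_{J+1}}}{\rho_{n_1}}\ge\frac{u_1\cdots u_q}{u_{J+1}\cdots u_{J+q}}\ge\Big(\frac{u_1}{B}\Big)^q>0.$$
This contradicts (9).

*Proof of (b).* Normalize $w$ as in Corollary 1, and put $h(u)=\mathbb EH(w,u)$. Let $\beta=\limsup\epsilon_n/\epsilon_{2n}$. By (5) with $t=0$, we have $\beta\le4$. Suppose that $\beta\ge2^{2/p}$.

Compare sizes $n$ and $2n$ in (5) at $t=u\epsilon_n$, and pass to the limit along a subsequence attaining $\beta$. By (8) and the Lipschitz property in $t$,
$$h(\beta u)\ge(\beta/4)\,h(u).$$
Thus $F(u)=u^{p-1}h(u)$ satisfies $F(\beta u)\ge(\beta^p/4)F(u)\ge F(u)$. By (4), $F(1/2)>0$, so $F(u)$ does not tend to zero as $u\to\infty$. But (4) also gives
$$F(u)\le\mathbb E\int w^p\mathbf 1\{w>u\}\to0,$$
a contradiction. For the last claim, $\epsilon_n=n^{-\alpha+o(1)}$ implies $\beta\ge2^\alpha$, by multiplying the ratios along powers of 2.

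*Proof of (c).* We construct samples $V'_j$ recursively. Choose $k_j\ge j$ with $V_{k_j}\supset V'_{j-1}$ and $d_{k_j}\ge j^2$. The expected density of $V_N\setminus V_{k_j}$ tends to zero as $N\to\infty$. Averaging over its subsets gives a set $B_j$ of $jk_j$ further actors with at most one expected internal tie. Put $V'_j=V_{k_j}\cup B_j$. Its mean degree is at least $j^2/(j+1)$.

Let $\epsilon'_j$ be its expected density. In Definition 2 take $S=V_{k_j}$ and $T=V'_j$. This counts every tie except those within $B_j$, and uses a fraction $1/(j+1)$ of the ordered pairs. Hence, for each fixed $u$,
$$h_{V'_j}(u\epsilon'_j)/\epsilon'_j\ge\tfrac12-o(1).$$
If a subsequence were asymptotically stable, (8) would give $\mathbb EH(w,u)\ge1/2$ for every $u$. This contradicts (4) and $\mathbb E\|w\|_1<\infty$. ∎

### 4.1 Example: the standard corrections

Proposition 1 also measures how fast the shape moves. The following statements hold in every refinable family, including nonrandom graphons.

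*Polynomial corrections.* In the running example, with the correct choice $\rho_n=n^{-\alpha}$, we obtain $\|\bar W_n/\rho_n\|_\infty=n^{\alpha-o(1)}$. This is the largest possible exponent, since $\bar W_n\le1$. The same holds for every true process with unbounded mean degree.

*Constant mean degree.* The offset of [3] corresponds to $\rho_n=1/n$. If $d_k>2$ for a single $k$, then (2) shows that $\|\bar W_n/\rho_n\|_\infty$ is at least a constant times $n^{1-2/d_k}$, and so diverges.

*Slow rates.* If $\epsilon_n=n^{-o(1)}$, take $k=\lceil\log^2n\rceil$. Then $d_k\ge\log(en)$ for large $n$, and (2) gives $\|\bar W_n/\epsilon_n\|_\infty\ge e^{-3}\epsilon_k/\epsilon_n$. This diverges even for $\epsilon_n\asymp1/\log\log n$.

## 5 Self-Similar Shapes

Theorem 1 leaves room for convergence along one sequence of samples. We now identify the possible nonrandom limits. For $f:[0,1]\to[0,1]$ with $\int f>0$, let $w|_f$ denote $w$ on the probability space with density $f/\int f$. It describes a subpopulation of relative size $\int f$.

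**Definition 3** (Self-similarity). A kernel $w$ is *$\alpha$-self-similar* if, for each $\theta\in(0,1)$, there is an $f:[0,1]\to[0,1]$ with $\int f=\theta$ and $\delta_\square(w|_f,\theta^{-\alpha}w)=0$.

**Theorem 2** (Classification of limiting shapes). Let $0\le\alpha<1$, and let $w$ be a nonrandom kernel with $\int w=1$. The following are equivalent.

(i) There is a sparse process with $\epsilon_{\lfloor\theta n\rfloor}/\epsilon_n\to\theta^{-\alpha}$ for all $\theta\in(0,1)$, and a choice of effective estimands, such that $\bar W_n/\epsilon_n\to w$.

(ii) The kernel $w$ is $\alpha$-self-similar.

*Proof that (i) implies (ii).* Regular variation with $\alpha<1$ gives $d_n\to\infty$. We first show that the data converge to the same shape:
$$\mathbb E_0\,\delta_\square(Y_{V_n}/\epsilon_n,w)\to0.\tag{10}$$

Rearrange $\bar W_n$ by interval permutations, chosen measurably in $\omega$, so that $\mathbb E\|\bar W_n/\epsilon_n-w\|_\square\to0$. Given $\eta>0$, take a step kernel $w'$ with $\|w-w'\|_1\le\eta$. Apply Lemma 2 to $t=\epsilon_nw'$, with $\ell$ and $s$ as in Corollary 1. For the array $a_{ij}=Y_{ij}/\epsilon_n-w'(U_i,U_j)$, this gives $\limsup\mathbb E_QH(a)\le\eta$.

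Let $Z$ be the mean off-diagonal entry of $a$. The complement of a rectangle is a disjoint union of two rectangles, so $H(-a)\le2H(a)-Z$. Since $Z\le H(a)$, also $\|a\|_\square\le2H(a)-Z$. By Lemma 1 and Pinsker's inequality, $\mathbb E_QZ\to1-\int w'\ge-\eta$. Thus $\limsup\mathbb E_Q\|a\|_\square\le3\eta$.

By Lemma 1 and a second moment calculation, the fraction of the $U_i$ in each step of $w'$ converges in probability to the measure of that step. The step kernel of the array $w'(U_i,U_j)$ therefore converges to $w'$. The limit superior in (10) is at most $4\eta$, which proves (10).

Fix $\theta$ and let $k=\lfloor\theta n\rfloor$. By (10), we can choose realizations for which both $Y_{V_n}/\epsilon_n$ and $Y_{V_k}/\epsilon_k$ converge to $w$. Align the first graph with $w$. The actors of $V_k$ then occupy a set $S_n\subset[0,1]$ of measure $k/n$. Restriction to $S_n$ multiplies the cut error by at most $(n/k)^2$. Hence $w|_{\mathbf 1_{S_n}}\to\theta^{-\alpha}w$.

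Along a subsequence, $\mathbf 1_{S_n}$ converges weak-* to some $f$ with $0\le f\le1$ and $\int f=\theta$. Then $w|_{\mathbf 1_{S_n}}\to w|_f$. For a step kernel this holds because the masses of the steps converge. It extends to $w$ by $L^1$ approximation, since the densities involved are uniformly bounded. Thus $\delta_\square(w|_f,\theta^{-\alpha}w)=0$.

*Proof that (ii) implies (i).* For each integer $j\ge1$, choose $f_j$ as in Definition 3 with $\theta=j/(j+1)$. There is a coupling $\pi_j$ of a uniform variable $x$ and a variable $x'$ with density $(j+1)f_j/j$ such that, for two independent draws,
$$(j+1)^{-\alpha}w(x',y')=j^{-\alpha}w(x,y)\quad\text{almost surely}.$$

Give each actor a birth time and a path of positions. An actor born in $(0,1]$ starts with a uniform $x_1$. An actor born in $(j,j+1]$ starts with $x_{j+1}$ of density $(j+1)(1-f_j)$. Each subsequent move from $x_i$ to $x_{i+1}$ follows the conditional law of $\pi_i$.

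Let $\Omega_\tau$ be the probability space of an actor whose birth time is uniform on $(0,\tau]$. By induction, $x_j$ is uniform on $\Omega_j$. Therefore, for two independent actors, the value
$$G=j^{-\alpha}w(x_j,y_j)$$
is almost surely the same for all integers $j$ at or after both births.

Let $L(s)=1/\log(e+s)$. Take the birth times to be the arrivals $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process, with conditionally independent paths. Join each pair independently with probability
$$\min\{\sqrt{L(s)},\,L(s)G\},$$
where $s$ is the later birth time. The probability of a tie between $i$ and $j$ tends to zero as $\max(i,j)\to\infty$. The process is thus sparse, even in the uniform sense of [1].

Let $W_\tau$ be this tie probability, viewed as a graphon on $\Omega_\tau$. Given $\Gamma_{n+1}=\tau$, the first $n$ actors in random order are independent draws from $\Omega_\tau$. The relabelled true law is therefore exactly the law generated by $W_{\Gamma_{n+1}}$. By Gibbs' inequality, this random graphon is an effective estimand.

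Put $A(\tau)=\tau^{-\alpha}L(\tau)$. We claim that $\delta_\square(W_\tau/A(\tau),w)\to0$. First let $\tau=J$ be an integer. On $\Omega_J$, the kernel $J^\alpha G$ is equivalent to $w$. Pairs born by an integer time $i\le J$ carry a fraction $(i/J)^{2-\alpha}$ of its integral.

Take $i=\lceil J/\log J\rceil$. After multiplication by $L(s)/L(J)$, these pairs contribute $O((\log J)^{\alpha-1})=o(1)$. On all other pairs, $L(s)/L(J)\to1$ uniformly. The rescaled cap $\sqrt{L(s)}/A(J)$ tends uniformly to infinity. Hence
$$\|W_J/A(J)-J^\alpha G\|_1\to0.$$
For general $\tau$, the space $\Omega_\tau$ is a subset of $\Omega_{\lceil\tau\rceil}$ with probability tending to 1, and the claim follows by integrability of $w$.

Finally, $|\Gamma_{n+1}/n-1|\le n^{-1/4}$ outside an event of probability $O(n^{-2})$, while $W_\tau\le1$ and $1/A(n)=o(n)$. Thus $W_{\Gamma_{n+1}}/A(n)\to w$. Integrating gives $\epsilon_n\sim A(n)$, which proves (i). ∎

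**Remark 1** (Sharpness). For $0<\alpha<1$, the kernel $w(x,y)=(1-\alpha/2)\max(x,y)^{-\alpha}$ is $\alpha$-self-similar, with $f=\mathbf 1_{[0,\theta]}$. It belongs to $L^p$ for every $p<2/\alpha$. The exponent in Theorem 1(b) is therefore sharp, and so is the constant $2^{2/p}$ for every $p\ge2$.

**Remark 2** (Slow variation). Every kernel is $0$-self-similar, with $f\equiv\theta$. Among the rates in Theorem 2, a bounded limiting shape is thus possible exactly when $\alpha=0$. In particular, Theorem 1(a) cannot be strengthened to rule out convergence for every sparse process.

## 6 Discussion

Sparsity affects the target in two ways. It lowers the overall density, which a size correction can absorb. It also places earlier, denser samples inside later ones, which a sufficiently rich model records in its shape. Knowing the true sparsity rate removes only the first effect.

The results have three limits.

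- The theorem of [1] allows arbitrary model families under M2–M4. Theorem 1 concerns the full exchangeable family, and Proposition 1 concerns refinable families. Some richness is necessary, since the Erdős–Rényi family has only one shape.
- Condition (S2) is stronger than the nonemptiness assumed in [1]. It excludes processes in which every component almost surely has at most one cycle. We have not determined whether Theorem 1(a) holds for them.
- We have proved cut responsiveness only for maximum likelihood. Parts (b) and (c) use the estimator only through Corollary 1, so they hold for any other procedure with that property.

## A Proof of Lemma 1

Inequality (1) says that $c(Y)$ has expectation at most 1 under every infinitely exchangeable law. We apply it to two such laws.

**Changing the latent distribution.** Let $0\le r<n$. Let $a(\omega)$ be a probability density, and let $m(\omega,u_1,\dots,u_r;\cdot)$ be a probability density for each value of its first arguments. We claim that
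$$\mathbb E_Q\Big[a(\omega)\prod_{j>r}m(\omega,U_1,\dots,U_r;U_j)\Big]\le e^r.\tag{11}$$

Draw $\omega$ from $a$, and draw $u_1,\dots,u_r$ independently and uniformly. Each actor independently selects index $i\le r$ with probability $1/n$ and takes position $u_i$. With the remaining probability, the actor draws a position from $m$. Generate ties from $\bar W$. This defines an infinitely exchangeable law.

Each index is selected by exactly one of the $n$ actors with probability
$$\frac{n!}{(n-r)!\,n^r}\Big(1-\frac rn\Big)^{n-r}=\prod_{j=n-r+1}^n\Big(1-\frac1j\Big)^{j-1}\ge e^{-r}.$$
Given this event, and after relabelling, $(\omega,U,Y)$ has density $a\prod_{j>r}m$ with respect to $P$. Since $c$ is invariant under relabelling, (11) follows.

With $r=0$ and $m=1$, inequality (11) holds for every density $a$, so $\omega$ is uniform under $Q$.

Next take $a=1$, and let $m$ be the conditional density of $U_n$ given $(\omega,U_1,\dots,U_r)$ under $Q$. By Jensen's inequality and exchangeability, its expected divergence from the uniform density is at most $r/(n-r)$. The cases $r=0,1$ and the chain rule give the stated bound $1/(n-1)$.

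**Changing the odds.** Fix $0<\xi\le1$. Assign each actor to sets $S$ and $T$ by two independent fair coins, and choose one fair global sign. Multiply the odds of dyad $ij$ by $e^{x_{ij}}$, where
$$x_{ij}=\pm\tfrac\xi2\{\mathbf 1_S(i)\mathbf 1_T(j)+\mathbf 1_S(j)\mathbf 1_T(i)\}.$$
The resulting graph is infinitely exchangeable. The density of $(\omega,U,Y)$ with respect to $P$ is the average, over $2\cdot4^n$ choices, of
$$R=\prod_{i<j}\frac{e^{x_{ij}Y_{ij}}}{1+(e^{x_{ij}}-1)\bar W_{ij}}.$$
Hence $\mathbb E_Q\max R\le2\cdot4^n$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log R\ge\sum_{i<j}\{x_{ij}(Y_{ij}-\bar W_{ij})-\xi^2\bar W_{ij}\}.$$

Put $\kappa=\mathbb E_Q\|Y_{ij}-\bar W_{ij}\|_\square$ and $\tilde\epsilon=\mathbb E_Q\bar W_{12}$. Maximizing over the choices and applying Jensen's inequality gives
$$\kappa\le\xi\tilde\epsilon+C/(\xi n).$$
Since $|\tilde\epsilon-\epsilon|\le\kappa$, the choice $\xi=1/2$ yields
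$$\tilde\epsilon\le2\epsilon+C/n.\tag{12}$$
The choice $\xi=\min\{1,(n\epsilon)^{-1/2}\}$ now gives the bound on $\kappa$ in (6).

Finally, suppose $\mathrm{KL}(\mu\|\nu)\le\delta$ and $0\le\phi\le1$. The triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\delta$ give $|\sqrt{\mathbb E_\mu\phi}-\sqrt{\mathbb E_\nu\phi}|\le\sqrt\delta$. Therefore
$$|\mathbb E_\mu\phi-\mathbb E_\nu\phi|\le2\sqrt{\delta\,\mathbb E_\mu\phi}+\delta.\tag{13}$$
Apply this to $\phi=\bar W_{12}$ with $\delta=1/(n-1)$. Together with (12), it bounds $|\tilde\epsilon-\mathbb E\|\bar W\|_1|$ by the right side of (6). ∎

## B Proof of Lemma 2

**Lower bound.** For each $\omega$, choose nearly optimal $f,g$ for $H(\bar W,t)$ from a countable dense family, so that the choice is measurable. A bilinear form on a product of cubes attains its extremes at vertices. Hence
$$h_V(t)\ge\mathbb E_Q\big[f(U_1)g(U_2)\{\bar W_{12}-t(U_1,U_2)\}\big]-\kappa.$$
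Apply Lemma 1, (12) and (13) to $fg\bar W$ and, if $t\ne0$, to $fgt/\|t\|_\infty$. Replacing $Q$ by $P$ then costs at most $C\zeta$, and $\kappa\le C\zeta$. This proves the lower bound.

**Upper bound.** Choose $(S,T)$ uniformly among the pairs attaining $H(Y_{ij}-t(U_i,U_j))$. Give actor $i$ the mark $\sigma_i=(\mathbf 1_S(i),\mathbf 1_T(i))$, and put $X_i=(U_i,\sigma_i)$. The extended law, still written $Q$, remains invariant under relabelling. With $\chi(X_1,X_2)=\mathbf 1_S(1)\mathbf 1_T(2)$,
$$h_V(t)\le\mathbb E_Q\big[\chi\,\{\bar W_{12}-t(U_1,U_2)\}\big]+\kappa.\tag{14}$$
The marks depend on the data. We convert them into functions of latent position in three steps.

*Step 1: conditioning changes the position law little.* For $0\le r\le\ell$, let $\mathcal F_r$ be generated by $(\omega,X_1,\dots,X_r)$. Let $M_r$ be the conditional law of $X_n$ given $\mathcal F_r$. Its position marginal has a density $m_r$, because $Q\ll P$ on $(\omega,U,Y)$ and the marks take finitely many values.

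Apply (11) to each of the $4^r$ possible values of $(\sigma_1,\dots,\sigma_r)$, and sum. This gives $\mathbb E_Q\prod_{j>r}m_r(U_j)\le(4e)^r$. By Jensen's inequality,
$$K_r:=\mathbb E_Q\int m_r\log m_r\le\frac{r\log(4e)}{n-r}\le\frac{5\ell}n.\tag{15}$$

*Step 2: some conditioning makes two actors nearly independent.* Let $J_r$ be the expected divergence of $M_r$ from the uniform law on $[0,1]\times\{0,1\}^2$. Then $0\le J_r\le K_r+\log4\le4$. By the chain rule, $J_{r+1}-J_r$ is the conditional mutual information $I(X_{r+1};X_n\mid\mathcal F_r)$. For some $r<\ell$, this is at most $4/\ell$. Fix that $r$, and write $M=M_r$ and $m=m_r$.

Given $\mathcal F_r$, both $X_{r+1}$ and $X_n$ have law $M$. Let $Q'$ be the law of $\omega$ together with two conditionally independent draws from $M$. By exchangeability, the $Q$-law of $(\omega,X_1,X_2)$ has divergence at most $4/\ell$ from $Q'$.

By (12) and (13), replacing $Q$ by $Q'$ in (14) costs at most $C\zeta$. The same comparison and Lemma 1 give
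$$\big|\mathbb E_{Q'}\bar W_{12}-\mathbb E\|\bar W\|_1\big|\le C\zeta.\tag{16}$$

*Step 3: remove the excess position mass.* Let $M^-$ be the measure $M$ multiplied by $\min\{1,1/m(x)\}$. Its position marginal has density $1-b$, where $b=(1-m)_+$. By (15) and Pinsker's inequality, $v=\int b$ satisfies $\mathbb E_Qv\le2\sqrt{\ell/n}$.

Restricting $M^-$ to marks in $S$, or to marks in $T$, gives position densities $f,g\le1$. Therefore
$$\int\chi(\bar W-t)\,d(M^-)^{\otimes2}\le H(\bar W,t).$$
The measure $M^{\otimes2}-(M^-)^{\otimes2}$ is nonnegative, and $\chi(\bar W-t)\le\bar W$. Thus
$$\int\chi(\bar W-t)\,dM^{\otimes2}\le H(\bar W,t)+\int\bar W\,dM^{\otimes2}-\int\bar W(x,y)(1-b(x))(1-b(y)).$$
The last integral is at least
$$\|\bar W\|_1-2\int b(x)\bar W(x,y)\ \ge\ \|\bar W\|_1-2H(\bar W,s)-2sv.$$
Take expectations, recalling that $\omega$ is uniform under $Q$, and use (16):
$$\mathbb E_{Q'}[\chi(\bar W-t)]\le\bar h_V(t)+2\bar h_V(s)+C\zeta+4s\sqrt{\ell/n}.$$
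Together with (14) and Step 2, this proves the upper bound. ∎
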